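\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}

\title{An Elementary Proof of the Birkhoff-von Neumann Theorem\\ for Non-Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that a rational fractional perfect matching, in a graph with $n$ vertices and $m$ edges, can be decomposed in polynomial time into a convex combination of at most $m$ perfect matchings. The algorithm makes $O(n^3m)$ max-flow computations; Vazirani proved the theorem with the bound $O(n^3m^2)$.

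We subtract an arbitrary perfect matching as far as possible. If an odd cut stops us, we decompose its two sides separately and merge the results. Beyond max-flow, the proof quotes only the bipartite theorem and the Padberg-Rao algorithm for minimum odd cuts. It needs neither Edmonds' polytope theorem nor any form of the blossom algorithm.
\end{abstract}

\section{Introduction}

Birkhoff \cite{Bir46} and von Neumann \cite{vN53} showed that the fractional perfect matchings of a bipartite graph are the convex combinations of its perfect matchings. To find such a combination, take any perfect matching in the support, subtract it until an edge vanishes, and repeat.

In a non-bipartite graph the subtraction may violate an odd cut constraint before any edge vanishes. Vazirani \cite{Vaz20} showed that a decomposition with at most $m$ terms can nevertheless be found in polynomial time, with $O(n^3m^2)$ max-flow computations. Here the input is rational, $n$ is the number of vertices and $m$ is the size of the support. His algorithm maintains a maximal laminar family of tight cuts and uses weighted matching to cross each of them once. We reprove his theorem, with $O(n^3m)$ max-flow computations, by an algorithm in which the matching is arbitrary, as it is in the bipartite case.

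Polynomial time decomposition also follows from earlier, more general work. Gr\"otschel, Lov\'asz and Schrijver \cite{GLS88} make Carath\'eodory's theorem algorithmic by the ellipsoid method. That method is avoided by Padberg and Wolsey \cite{PW84} for fractional covers by matchings, by Barahona \cite{Bar04} for fractional packings of $T$-joins, and by Matsuoka \cite{Mat12} for fractional packings in ideal clutters. Applied to $T$-joins with $T$ the whole vertex set, Matsuoka's scheme gives at most $m$ terms, using at most $m$ minimum weight $T$-join computations and $m^2$ minimum odd cut computations.

The simplest earlier proof we know is the descent through faces behind \cite{GLS88,Mat12}, specialized to matchings. One records the constraints that have become tight, finds a perfect matching that is tight for all of them, and subtracts it until a new constraint becomes tight. This is brief because it imports two substantial results of Edmonds \cite{Edm65b}. His polytope theorem says that the matching exists, and his weighted blossom algorithm finds it. The first of these is already the existence half of the theorem to be proved.

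Our simplification is to remove both imports. With them taken for granted, the descent is shorter to write down than our proof. But here their place is taken by three short lemmas (Lemmas \ref{lem.split}, \ref{lem.merge} and \ref{lem.matching}), and the polytope theorem comes out as a corollary. We use no laminar families, uncrossing, linear programming duality or dimension arguments, and we do not need Tutte's theorem.

Most of the ingredients are known. Shrinking the two sides of a tight cut and recombining their decompositions is the key step of Schrijver's proof of the polytope theorem \cite{Sch83}; see also Seymour \cite{Sey79}. The line search is the discrete Newton method \cite{Din67} with its standard analysis. It appears in \cite{Vaz20} as Procedure Find-Gamma, without a polynomial bound on its iterations. Anari and Vazirani \cite{AV17} find a perfect matching by moving a fractional one onto a tight odd cut and recursing on the two sides. The step we have not seen elsewhere is the way Lemma \ref{lem.matching} creates such a cut: it \emph{adds} a cycle cover supplied by the bipartite theorem, at the cost of one minimum odd cut. For a structural counterpart, relating disjoint odd cycles to separating cuts, see \cite{CLM04}.

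\section{Preliminaries}

\subsection{The Bipartite Case}

We use the bipartite theorem in the following form.

\begin{fact}[\cite{Bir46,vN53}]
\label{fact.bvn}
Let $A$ be a non-negative square matrix whose row and column sums all equal $\alpha>0$, and let $A_{uv}>0$. Then there is a permutation $\pi$ with $\pi(u)=v$ and $A_{i\pi(i)}>0$ for every $i$.
\end{fact}

Indeed, $A/\alpha$ is a convex combination of permutation matrices, one of which must use the entry $(u,v)$. To find $\pi$, match the other rows to the other columns. This takes one max-flow computation.

\subsection{The Non-Bipartite Case}

A graph $G=(V,E)$ has an even number $n$ of vertices and $m$ edges. Parallel edges are allowed and loops are not. We identify a set of edges with its incidence vector, write $y(F)=\sum_{e\in F}y_e$, and let $\delta(S)$ be the set of edges between $S$ and $V\setminus S$. An \emph{odd set} is a set of vertices of odd size, possibly a singleton.

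A vector $y\in\mathbb{Q}^E$ is an \emph{$\alpha$-fractional perfect matching} if
\begin{equation}
\label{eq.fpm}
y\ge 0,\qquad y(\delta(v))=\alpha\ \text{ for all } v\in V,\qquad y(\delta(S))\ge\alpha\ \text{ for all odd sets } S.
\end{equation}
For $\alpha=1$ it is a \emph{fractional perfect matching}. A \emph{decomposition} of $y$ is an expression $y=\sum_i a_iM_i$, where the $M_i$ are perfect matchings and $a_i>0$. Its \emph{terms} are the $a_iM_i$. Summing over the edges at one vertex gives $\sum_i a_i=\alpha$, so for $\alpha=1$ a decomposition is a convex combination.

\begin{definition}
An \emph{instance} is a pair $(G,y)$, where $n\ge4$ and $y$ is an $\alpha$-fractional perfect matching with $\alpha>0$ and $y_e>0$ for every edge $e$. An odd set $S$ is \emph{tight} for the instance if $y(\delta(S))=\alpha$ and neither $S$ nor $V\setminus S$ is a singleton.
\end{definition}

The second result we quote is the following.

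\begin{fact}[Padberg and Rao \cite{PR82}]
\label{fact.pr}
Given non-negative rational capacities on $E$, an odd set $S$ minimizing the capacity of $\delta(S)$ can be found in polynomial time, with at most $n-1$ max-flow computations.
\end{fact}

\section{High Level Idea: Split and Merge}

A tight set divides an instance into two smaller ones, which can be decomposed independently.

Let $S$ be tight for $(G,y)$. Form $G_1$ by shrinking $V\setminus S$ to one vertex, and $G_2$ by shrinking $S$ to one vertex. Loops are discarded, and every other edge keeps its identity and its value $y_e$. The edges of $\delta(S)$ lie in both graphs and each remaining edge lies in exactly one. So the numbers of vertices and edges satisfy
\begin{equation}
\label{eq.sizes}
n_1+n_2=n+2,\qquad m_1+m_2=m+|\delta(S)|,\qquad 4\le n_i<n,\qquad m_i\le m.
\end{equation}

\begin{lemma}
\label{lem.split}
Both $(G_1,y)$ and $(G_2,y)$ are instances. Each perfect matching of $G_i$ has exactly one edge in $\delta(S)$. If perfect matchings $M_1$ of $G_1$ and $M_2$ of $G_2$ have the same edge in $\delta(S)$, then $M_1\cup M_2$ is a perfect matching of $G$.
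\end{lemma}

\begin{proof}
The edges at the shrunk vertex are those of $\delta(S)$, and their values sum to $\alpha$. This vertex stands for an odd number of vertices, so an odd set of $G_i$ expands to an odd set of $G$ with the same cut. This proves the first two claims. For the third, $M_1$ covers each vertex of $S$ once, $M_2$ covers each vertex of $V\setminus S$ once, and they agree on $\delta(S)$.
\end{proof}

\begin{lemma}
\label{lem.merge}
Decompositions for $(G_1,y)$ and $(G_2,y)$, with $r_1$ and $r_2$ terms, can be merged in polynomial time into a decomposition for $(G,y)$ with at most $r_1+r_2-|\delta(S)|$ terms.
\end{lemma}

\begin{proof}
Fix $e\in\delta(S)$, and suppose that it occurs in $p_e$ terms of the first decomposition and $q_e$ terms of the second. In both cases the coefficients of these terms sum to $y_e$. Laid end to end, they give two subdivisions of the interval $[0,y_e]$, whose common refinement has at most $p_e+q_e-1$ pieces. For a piece of length $\ell$ lying in the intervals of $M_1$ and of $M_2$, output $\ell\cdot(M_1\cup M_2)$.

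Do this for every $e\in\delta(S)$. Restricted to $G_i$, the output is the given decomposition with its terms subdivided. Hence the output sums to $y$. The count follows from $\sum_e p_e=r_1$ and $\sum_e q_e=r_2$.
\end{proof}

Consider the two examples of \cite{Vaz20}, each with value $1/3$ on every edge. The first is a pair of triangles joined by a perfect matching $M$. No positive multiple of $M$ can be subtracted, because each triangle is tight. Splitting there gives two copies of $K_4$, each with three terms, and these merge into three terms.

The second is the Petersen graph, with $M$ the five edges between two disjoint 5-cycles. After we subtract $\frac16M$, the 5-cycles are tight. Splitting gives two wheels, each with five terms, and these merge into the remaining five terms.

\section{The Algorithm}

The algorithm has two subroutines, which are given in the next two subsections.

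\begin{alg}
\label{alg.main}
\textsc{Decompose}$(G,y)$, for an instance $(G,y)$.
\begin{enumerate}
\item Find any perfect matching $M$ of $G$ (Lemma \ref{lem.matching}).
\item Find its coefficient $t\ge0$ (Lemma \ref{lem.step}), and let $y'=y-tM$.
\item Compute a list of terms $L$ as follows.
\begin{enumerate}
\item If $y'=0$, let $L$ be empty.
\item If $y'$ vanishes on some but not all edges, delete those edges to obtain $G'$, and let $L=\textsc{Decompose}(G',y')$.
\item If $y'$ vanishes on no edge, Step 2 has found a tight set $S$ for $(G,y')$. Split at $S$, and let $L$ be the merge of \textsc{Decompose}$(G_1,y')$ and \textsc{Decompose}$(G_2,y')$.
\end{enumerate}
\item Return $L$, together with the term $tM$ if $t>0$.
\end{enumerate}
\end{alg}

\subsection{Finding a Perfect Matching}

For the sake of the induction we prescribe one edge of the matching.

\begin{lemma}
\label{lem.matching}
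Every edge $e$ of an instance $(G,y)$ lies in a perfect matching of $G$, and one can be found with at most $n(n-3)$ max-flow computations.
\end{lemma}

\begin{proof}
We use induction on $n$. Let $e$ join $u$ and $v$, and let $A_{ij}$ be the total value of the edges joining $i$ and $j$. Take $\pi$ from Fact \ref{fact.bvn}. It has no fixed point, since $A_{ii}=0$. For each vertex $i$ choose an edge $e_i$ joining $i$ to $\pi(i)$, with $e_u=e$. If all cycles of $\pi$ are even, take every second $e_i$ along each cycle, including $e_u$, and we are done.

Otherwise let $z=\frac12\sum_{i\in V}\{e_i\}$, a sum of incidence vectors. Call $X\subseteq V$ \emph{closed} if $\pi(X)=X$. A permutation moves equally many elements into and out of any set $X$, so
\[
z(\delta(X))=|\{i\in X:\pi(i)\notin X\}|.
\]
This is $0$ for closed sets, at least $1$ for all other sets, and exactly $1$ for singletons.

Closed odd sets exist, since $\pi$ has an odd cycle. Choose one, $S$, minimizing $c=y(\delta(S))$. To find it, apply Fact \ref{fact.pr} to the capacities $y+n\alpha z$: the cut of a closed set has capacity at most $y(E)=n\alpha/2$, and any other cut has capacity at least $n\alpha$. We have $c\ge\alpha$. Put
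\[
y^*=y+(c-\alpha)z.
\]
Then $y^*$ sums to $c$ at every vertex. Moreover $y^*(\delta(X))\ge c$ for every odd set $X$. For closed $X$ this is the choice of $S$, and for other $X$ it follows from $y(\delta(X))\ge\alpha$ and $z(\delta(X))\ge1$. So $(G,y^*)$ is an instance. The set $S$ is tight for it, because $y^*(\delta(S))=c$ and the closed sets $S$ and $V\setminus S$ cannot be singletons.

Split $(G,y^*)$ at $S$, and suppose by symmetry that $e$ lies in $G_1$. By induction, find a perfect matching $M_1$ of $G_1$ containing $e$. Then find a perfect matching $M_2$ of $G_2$ containing the edge of $M_1\cap\delta(S)$. By Lemma \ref{lem.split}, $M_1\cup M_2$ is as required.

Finding $\pi$ and $S$ takes at most $n$ max-flow computations. By (\ref{eq.sizes}) the total is at most $n+n(n_1-3)+n(n_2-3)=n(n-3)$.
\end{proof}

\subsection{Finding the Coefficient}

\begin{lemma}
\label{lem.step}
Let $(G,y)$ be an instance and $M$ a perfect matching of $G$. With at most $n/2$ minimum odd cut computations we can find $t\ge0$ such that $y'=y-tM$ is an $(\alpha-t)$-fractional perfect matching and, unless $y'$ vanishes on some edge, also a tight set for $(G,y')$.
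\end{lemma}

\begin{proof}
For an odd set $S$ let $k_S=|M\cap\delta(S)|$. The slack of its constraint after subtracting $tM$ is
\[
g_S(t)=y(\delta(S))-\alpha-t\,(k_S-1).
\]
Start with $t=\min_{e\in M}y_e$. Find an odd set $S$ minimizing $g_S(t)$, by applying Fact \ref{fact.pr} to $y-tM$. If $g_S(t)\ge0$, stop: $y-tM$ is an $(\alpha-t)$-fractional perfect matching. Otherwise $g_S(0)\ge0>g_S(t)$, so $k_S\ge2$ and $g_S$ has the root
\begin{equation}
\label{eq.root}
t'=\frac{y(\delta(S))-\alpha}{k_S-1}\in[0,t).
\end{equation}
Replace $t$ by $t'$ and repeat.

Suppose that the next set, $S'$, also causes a replacement. Then $g_{S'}-g_S$ is negative at $t'$ and, by the choice of $S$, non-negative at $t$. So its slope $k_S-k_{S'}$ is positive. The integers $k_S$ therefore decrease strictly within $[2,n/2]$, and there are at most $n/2-1$ replacements.

If there is no replacement, $y'$ vanishes on an edge of $M$. Otherwise $y'$ is positive on every edge, and the last set $S$ to cause a replacement has slack zero. Since $k_S\ge2$, neither $S$ nor $V\setminus S$ is a singleton. So $S$ is tight.
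\end{proof}

\subsection{Bounding the Number of Terms and the Running Time}

\begin{lemma}
\label{lem.count}
Algorithm \ref{alg.main} returns a decomposition of $y$ with at most $m-1$ terms. It makes at most $(n-3)m$ calls to \textsc{Decompose}, including the first.
\end{lemma}

\begin{proof}
We use induction on $n+m$. By Lemmas \ref{lem.split} and \ref{lem.step}, the recursive calls are made on smaller instances. So, using Lemma \ref{lem.merge} in case (c), $L$ sums to $y'$ and the output sums to $y$.

In case (a) there is one term and one call, and $m\ge n/2\ge2$. In case (b) there are at most $1+(m-2)$ terms and at most $1+(n-3)(m-1)\le(n-3)m$ calls. In case (c), by Lemma \ref{lem.merge} and (\ref{eq.sizes}), the number of terms is at most
\[
1+(m_1-1)+(m_2-1)-|\delta(S)|=m-1,
\]
and the number of calls is at most $1+(n_1-3)m+(n_2-3)m=1+(n-4)m\le(n-3)m$.
\end{proof}

\begin{theorem}
\label{thm.main}
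Let $x$ be a rational fractional perfect matching in a graph on $n$ vertices, with $m$ edges in its support. Then $x$ can be written as a convex combination of at most $m$ perfect matchings in polynomial time, using $O(n^3m)$ max-flow computations.
\end{theorem}

\begin{proof}
Let $G$ be the support graph of $x$. If $n=2$, each edge is a perfect matching and the claim is immediate. Otherwise run Algorithm \ref{alg.main} on $(G,x)$. By Lemmas \ref{lem.matching} and \ref{lem.step}, Steps 1 and 2 of each call take $O(n^2)$ max-flow computations. So Lemma \ref{lem.count} gives both stated bounds. The rest of the work is a polynomial number of elementary operations, and it remains to bound the length of the numbers.

Outside Step 1, all edge values and coefficients lie in $[0,1]$. Keep a common denominator for them, starting with the product of the denominators of $x$. Subtracting $tM$ and merging use only additions and subtractions. Each of the $O(n^2m)$ uses of (\ref{eq.root}) multiplies the denominator by $k_S-1<n$, so its length stays polynomial.

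Inside Step 1 the recursion has depth less than $n$. Each level at most doubles the denominator and replaces $\alpha$ by $c\le n\alpha/2$. These values are discarded once $M$ is found. Hence all numbers have polynomial length.
\end{proof}

\begin{corollary}[Edmonds \cite{Edm65b}]
The real solutions of (\ref{eq.fpm}) with $\alpha=1$ form the convex hull of the perfect matchings of $G$.
\end{corollary}

\begin{proof}
Every perfect matching is a solution. Conversely, the solutions form a polytope with rational vertices, and Theorem \ref{thm.main} applies to each vertex.
\end{proof}

\begin{remark}
A reader willing to quote Tutte's theorem \cite{Tut47} and the unweighted blossom algorithm \cite{Edm65a} can skip Lemma \ref{lem.matching}. For $X\subseteq V$, each odd component of $G-X$ sends value at least $\alpha$ to $X$, and $X$ receives at most $\alpha|X|$ in all. So there are at most $|X|$ odd components, which is Tutte's condition for a perfect matching to exist. The blossom algorithm then performs Step 1.
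\end{remark}

\section{Discussion}

In the descent through faces, each matching must respect all the tight cuts found so far, and this is why weighted matching is used. Splitting removes the requirement. A tight cut becomes the set of edges at a single vertex, and every perfect matching meets that set exactly once.

We have not tried to minimize the running time, and we claim no improvement in speed over \cite{PW84,Bar04,Mat12}. Algorithm \ref{alg.main} computes a new matching in every call, even when only one edge has been deleted. It would be interesting to know whether the cuts found in Lemma \ref{lem.matching} can be reused between calls without lengthening the proof.

\end{document}
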